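# Many-to-One Stable Matching in Random Markets: The Bias of the Median and a Remedy

Claude

*Autonomous unpublished manuscript*

Sethuraman, Teo, and Qian proposed the median stable matching as a fair compromise between students and universities. We locate this matching in a random market with $m$ universities of common quota $q\le(\log m)^2$, exactly $mq$ students, and independent, uniformly random, complete preference lists. Define the concession of a side as its average rank divided by its best stable average rank, scoring a university by its worst admitted student. At the median, the logarithm of the ratio of the two concessions is asymptotically normal, with mean zero and variance
$$\frac{\log m\,\log(q\log m)}{e\,(4\log 2-2)(q+1)}.$$
In this range of quotas, the median is therefore asymptotically balanced if and only if $q\gg\log m\log\log m$. For bounded quotas it favors a random side by a factor exceeding every power of $\log m$. We also give a different median, indexed by stable pairs, that is computable in polynomial time on every instance and is asymptotically balanced in all these random markets.

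*Key words:* stable matching; university admissions; median; fairness; random markets; multiplicative cascades

## 1. Introduction.

The stable matchings of Gale and Shapley [10] form a lattice on which the two sides of the market have opposite interests. Choosing among them is therefore a question of fairness. One line of research answers it through the lattice itself. Teo and Sethuraman [22] showed that giving each agent the median of his or her partners, over all stable matchings, produces a stable marriage. Sethuraman, Teo, and Qian [21], Fleiner [9], and Klaus and Klijn [14] proved this for admissions, and Chen et al. [5] treated more general markets.

A second line of research studies random marriage markets with $n$ agents on each side. Starting from an integral formula of Knuth [15], Pittel [18] showed that the expected number of stable matchings is asymptotic to $e^{-1}n\log n$. He also showed [19] that the average rank on either side ranges from about $\log n$ to about $n/\log n$, while the product of the two averages stays close to $n$. Lennon and Pittel [16] computed the second moment of the number of stable matchings, and deduced that it has order $n\log n$ with probability at least $0.84$.

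These results show that the choice of a stable matching matters greatly in a random market. They do not say which one the median chooses.

**1.1. Problem description, motivation, and results.** The median is compared in [21] to an equal split in bargaining. That paper leaves the comparison informal, and asks for an efficient algorithm. Cheng [6] later showed that computing the median is #P-hard. The approximation schemes of Kijima and Nemoto [13] require an oracle for sampling ideals of a poset, and efficient approximation is raised again by Manasero and Neme [17]. Cheng et al. [7] study the center of the lattice as a tractable substitute.

We test the equal split in markets with uniform preferences, equally many seats and students, and a common quota $q\le(\log m)^2$. Theorem 4.1 gives the limit law of every fixed quantile stable matching. The median treats the two sides alike *in distribution*, but it is balanced in a typical realization only above a threshold quota of order $\log m\log\log m$. In the marriage market, the average ranks of the two sides differ by a factor $\exp\Theta(\sqrt{\log n\log\log n})$, although another stable matching gives both sides average rank about $\sqrt n$.

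The cause is the counting measure. Each small exchange of partners that can be made or omitted freely doubles the number of stable matchings in one part of the lattice. Such exchanges affect few agents, but they pull the median, and with it the whole market.

This suggests a remedy. For each stable pair, list the two extreme stable matchings containing it, and take the median of that list. Theorem 4.2 shows that this rule runs in polynomial time and is asymptotically balanced throughout our range of quotas.

The proof uses the probability space of [18, 19]. We derive an exact formula for chains of many-to-one stable matchings and use it to compare the lattice with a Poisson cascade of the kind studied by Barral and Mandelbrot [3]. Tilting and truncation are standard tools for cascades (Kahane and Peyrière [12], Berestycki [4]). That short cycles can be combined freely and inflate counts is also central to the work of Chin and Michelen [8] on random roommates.

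**1.2. Organization of the paper.** Section 2 describes the model and counts chains. Section 3 determines how the stable matchings are spread between the two extremes. Section 4 treats the two medians, and §5 lists some open questions.

## 2. The random admissions model.

There are $m$ universities of quota $q$ and $n=mq$ students. Each pair $(a,u)$ of a student and a university has an independent uniform point $(X_{au},Y_{au})\in[0,1]^2$. Students prefer smaller $X$ and universities prefer smaller $Y$. All pairs are acceptable, so stable matchings fill every seat. Throughout, $m\to\infty$ and
$$L=\log m,\qquad 1\le q\le L^2,\qquad \kappa=q+1,\qquad s^2=\frac{L\log(qL)}{e(4\log2-2)\kappa},\qquad \varepsilon=\frac{(\log L)^2}{L}.$$
Note that $\varepsilon=o(L^{-1/2})$ and $L^{-1/2}=o(s)$.

**2.1. Definitions and notation.** A quantity is *polylogarithmic* if it is at most $L^{O(1)}$. It is *tiny* if it is $O(L^{-A})$ for every $A$, and *negligible* if it is $O(e^{-cL^3})$. The positive constants $c,C$ may change from line to line. We write $G_k$ for a sum of $k$ independent standard exponentials.

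Write $\mu\le\mu'$ if every student weakly prefers $\mu$. We use the following standard facts [2, 11]. The $N$ stable matchings, in this order, correspond to the ideals of a poset of *rotations*, which is computable in polynomial time. A rotation of *length* $\ell\ge2$ moves $\ell$ students cyclically among $\ell$ distinct universities. Rotations that share a student or a university are comparable.

We identify a stable matching with its ideal $I$. A rotation is *exposed* at $I$ if it is minimal outside $I$. It is *adjacent* to $I$ if it is exposed at $I$ or maximal in $I$. Let $k(I,I')$ be the number of students moved by the rotations of $I\setminus I'$, and let $\|I\|$ be the total length of the rotations in $I$.

For any list of stable matchings, with repetitions allowed, giving every student her $i$th best entry yields a stable matching [9, 14, 21]. For the list of all $N$ stable matchings and $i=\lceil\alpha N\rceil$, call it $\mu_\alpha$. The *median* is $\mu_{1/2}$.

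Let $R(\mu)$ be the average rank that students give their universities. Let $R'(\mu)$ be the average rank that universities give their worst admitted students. Put
$$x_a=X_{a\mu(a)},\qquad y_u=\max_{a\in\mu(u)}Y_{au},\qquad X=\sum_a x_a,\qquad Y=\sum_u y_u .$$
The *time* of $\mu$ is $t(\mu)=\log(m/Y)$. It increases along the lattice.

Define $g$ by $P(G_q>g)=1/m$, and set
$$t_-=\log(g/q),\qquad t_+=\log(m/\log n),\qquad T=[t_-+\varepsilon,\ t_+-\varepsilon].$$
Chernoff's bound gives $g\le2L+2q$, so $|T|=L-O(\log L)$. The hazard rate of $G_q$ is at most one, so $P(G_q>g/4)\ge ce^{-L/2}$. Since $-\log P(G_q>e^z)$ is convex in $z$, it follows that
$$mP(G_q>ge^{z})\le e^{-cLz},\qquad mP(G_q>ge^{-z})\ge e^{cLz}\qquad(0\le z\le1).\tag{1}$$

For stable $\mu<\mu'$, call $(a,u)$ a *link* if $x_a<X_{au}<x'_a$ and $y'_u<Y_{au}<y_u$.

**Lemma 2.1.** *Let $\mu<\mu'$ be stable.*

(a) *A pair that occurs in a stable matching between $\mu$ and $\mu'$, but in neither of them, is a link.*

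(b) *Split the moves from $\mu$ to $\mu'$ into two groups with no university in common. Making only the moves of the first group gives a stable matching if and only if no link joins a student of the first group to a university of the second.*

*Proof.* In (a), stability of $\mu'$ gives $Y_{au}>y'_u$, and the lattice order gives the other inequalities.

In (b), such a link blocks the new matching. Conversely, let $(a,u)$ block it. Then $a$ is in the first group, or else the pair blocks $\mu$. Also $u$ is not in the first group, or else the pair blocks $\mu'$. The pair thus belongs to neither matching. Since it blocks neither, it is a link, and $u$ is in the second group. □

**2.2. Chains of stable matchings.** Consider a chain $\mu_0<\dots<\mu_D$ with times $t_0,\dots,t_D$. A superscript $r$ refers to $\mu_r$. Step $r$ leads from $\mu_{r-1}$ to $\mu_r$, and its *size* $k_r$ is the number of students who move. Put $k_0=n$ and
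$$\varphi_r=k_r/n,\qquad z_{rr'}=e^{-|t_r-t_{r'}|},\qquad z_r=z_{r-1,r}.$$
A pair is *planted* if it occurs in the chain.

A student who leaves $u$ at step $r$ has $Y_{au}>y_u^r$, by stability; compare [20]. So when $u$ lists its planted students by increasing $Y$, those of $\mu_D$ come first. They are followed by those lost at step $D$, then those lost at step $D-1$, and so on.

Give each university $q$ numbered seats, and seat $\mu_D(u)$ in this order. Going backward through step $r$, let $S_r$ be the $k_r$ seats whose occupants have just arrived. Put the students lost by $u$ into its seats in $S_r$, again in order. This defines a permutation $\pi_r$ of $S_r$.

When a student is put into seat $j$, let $\eta_j^r$ be the gap between her $Y$-value and the preceding one in the list (or zero). We use $r=D+1$ for the final seating, and set $\eta_j^r=0$ for seats not involved. Let $\xi_a^r=x_a^r-x_a^{r-1}$, with $x_a^{-1}=0$. Then $y_u^r=\sum_{j\in u}\sum_{r'>r}\eta_j^{r'}$.

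The *data* of the chain are the final seating, the $S_r$, the $\pi_r$, and the positive gaps and increments. Arbitrary data are *admissible* if all the resulting values are at most one and there is no *repeat*. A repeat is a move of a student to a university that she attends or has attended.

For admissible data no planted pair blocks. The chain is then stable exactly when each unplanted pair avoids a staircase of area
$$V_{au}=\sum_r\xi_a^r\,y_u^r .$$
Define the *reference measure* on all data to be counting measure times Lebesgue measure times $e^{-\sum V_{au}}$, the sum being over all pairs. The expected number of chains with data in a given set is the reference integral over that set of
$$w=\mathbf 1[\text{admissible}]\;e^{\sum V_{au}}\prod_{\text{unplanted}}(1-V_{au}).$$
Given the data and stability, the unplanted points are independent and uniform outside their staircases.

**Lemma 2.2.** *Under the reference measure, the times have constant density $n^{D+1}$. Given the times, the variables $k_r-1$, $r\ge1$, are independent $\mathrm{Bin}(n-1,1-z_r)$. Given also the sizes, the following are independent:*

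- *the sets and permutations, which are uniform;*
- *the gap vectors, which are uniform subject to their sums;*
- *the nonzero variables $A_a^r=Y^r\xi_a^r$, which are standard exponentials.*

*Proof.* The exponential factor is $\exp(-\sum_{a,r}\xi_a^rY^r)$. This gives the last assertion, and integrating over $\xi$ leaves $\prod_{r\ge0}(Y^r)^{-k_r}$. Summing over the discrete data and integrating over the gaps, the density of $(Y^0,\dots,Y^D)$ with given sizes is
$$\frac{n!\,(Y^D)^{n-1}}{(n-1)!\,(Y^0)^n}\prod_{r=1}^D\frac{n!}{(n-k_r)!}\,\frac{(Y^{r-1}-Y^r)^{k_r-1}}{(k_r-1)!\,(Y^r)^{k_r}} .$$
In the variables $t_r$ this becomes $n^{D+1}\prod_{r\ge1}\binom{n-1}{k_r-1}(1-z_r)^{k_r-1}z_r^{\,n-k_r}$. □

We specify steps in two ways. A *timed* step has a duration prescribed up to $O(n^{-1/2})$, and this duration is at least $L^{-O(1)}$. A *sized* step has a prescribed size $k\le0.9n$, and its duration is integrated out. By Lemma 2.2, a sized step contributes mass $n/(n-k)$, and $1-z_r$ has the $\mathrm{Beta}(k,n-k)$ law. Once the steps and one time are specified, we normalize the reference measure to a probability.

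**Lemma 2.3.** *Let $D\le2(\log L)^2$.*

(a) *Always $w\le\exp(2q(D+1)^4)$.*

(b) *Suppose that every step is timed or sized. Outside a negligible event, $V_{au}\le n^{-0.9}$, $X^rY^r=n(1+O(n^{-c}))$, and*
$$w=\mathbf 1[\text{admissible}]\,e^{\Phi+O(n^{-c})},\qquad \Phi=-\sum_{r\ge0}\varphi_r+q\sum_{0\le r'<r}\varphi_{r'}\varphi_r .$$

(c) *Suppose further that $p-1$ steps are timed, with $p$ fixed, and that the prescribed times are within $\varepsilon/4$ of $T$. Condition each other step to be a single cycle of polylogarithmic size at least two. Let $\mathcal F$ record the sets, the gaps, and the permutations and increments of the sized steps. Then $E\,|E[w\mid\mathcal F]-e^{-p}|$ is tiny.*

By (a), negligible events remain negligible after weighting by $w$.

*Proof.* (a) We have $\max_r x_a^ry_u^r\le V_{au}\le\sum_rx_a^ry_u^r$. Cauchy–Schwarz therefore gives $\sum_{\text{planted}}V\le(D+1)^2\sqrt q\,\|V\|_2$. For admissible data, $\log w\le\frac32\sum_{\text{planted}}V-\frac12\|V\|_2^2$. Now maximize over $\|V\|_2$.

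(b) Represent the gaps by normalized independent exponentials $\zeta_j^r$. Outside a negligible event, all the exponentials are at most $n^{0.01}$, and
$$\varphi_r=1-z_r+O(n^{-1/3})\quad(r\ge1),\qquad \eta_j^r=(1+O(n^{-1/3}))\,Y^{r-1}\zeta_j^r/n .$$
Hence $B_u^r=ny_u^r/Y^r$ equals $\sum_{j\in u}b_j^r$ up to a factor $1+O(n^{-c})$, where
$$b_j^D=\zeta_j^{D+1},\qquad b_j^{r-1}=z_rb_j^r+\mathbf 1[j\in S_r]\,\zeta_j^r .\tag{2}$$
Since $V_{au}=n^{-1}\sum_rA_a^rB_u^r$, the bound on $V$ follows. Also $X^rY^r/n=\sum_{r'\le r}z_{r'r}\varphi_{r'}+O(n^{-c})$, and this sum telescopes to $1+O(n^{-c})$.

If the indicator in (2) has mean $1-z_r$, the recursion preserves the standard exponential law, and $b_j^r,b_j^{r'}$ have covariance $z_{rr'}$. Conditioning on $j\in S_r$ adds $z_{rr'}$ to the mean of $b_j^{r'}$ when $r'<r$, and adds nothing when $r'\ge r$. Up to $O(n^{-c})$, we obtain the following means. The pairs of $\mu_0$ count as created at step $0$.

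| Quantity | $r'<r$ | $r'=r$ | $r'>r$ |
|---|---|---|---|
| $n^{-1}\sum_aA_a^rA_a^{r'}$ | $\varphi_r\varphi_{r'}$ | $2\varphi_r$ | $\varphi_r\varphi_{r'}$ |
| $n^{-1}\sum_uB_u^rB_u^{r'}$ | $q+z_{rr'}$ | $q+1$ | $q+z_{rr'}$ |
| $n^{-1}\sum A_a^{r'}B_u^{r'}$ over pairs created at step $r$ | $(q+z_{rr'})\varphi_r\varphi_{r'}$ | $q\varphi_r$ | $q\varphi_r\varphi_{r'}$ |

Fix the sizes and use (2). Changing one truncated exponential, or making one transposition in a set or permutation, affects $O(1)$ students and seats. It changes each quantity by at most $n^{-0.9}$. By the Azuma–Hoeffding inequality, all the quantities are within $O(n^{-c})$ of the table outside a negligible event. Finally, for admissible data,
$$\log w=\sum_{\text{planted}}V-\tfrac12\sum V^2+O(n^{-c}),$$
and substituting the table gives $\Phi$.

(c) We need an estimate for permutations. If $F$ positions of a $k\times k$ board are forbidden, at most $d=o(k)$ in each line, then a uniform permutation avoids them with probability
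$$\exp(-F/k+O(d^2/k)).\tag{3}$$
Indeed, condition on avoiding some of the positions. A permutation that uses a further position can be switched away from it by at least $k-2d-1$ transpositions. That position therefore has probability at most $1/(k-2d)$. The same bound, with one row fixed, shows that the reverse switch fails with probability $O(d/k)$. So the position has probability $(1+O(d/k))/k$. Multiplying over the forbidden positions gives (3).

Given $\mathcal F$, reveal the permutations of the timed steps in order. At step $r$, forbid a destination to a student if it would cause a repeat before her next timed move. Each line has polylogarithmically many forbidden positions.

On average, a mover's present university has $1+(q-1)\varphi_r$ seats in $S_r$. She has on average $\sum_{1\le r'<r}\varphi_{r'}$ former universities, each with $q\varphi_r$ such seats. The sized steps change the total by a polylogarithmic amount. Bounded differences again give, outside a negligible event,
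$$F/k_r=1-\varphi_r+q\varphi_r\sum_{0\le r'<r}\varphi_{r'}+O(n^{-c}).$$
These expressions sum over the timed steps to $\Phi+p+O(n^{-c})$.

With probability $1-O(n^{-c})$, the seats of the sized steps all lie in distinct universities, so these steps cause no repeat by themselves. Then (3) gives $e^{\Phi}P(\text{no repeat}\mid\mathcal F)=e^{-p}+O(n^{-c})$, up to a negligible error in mean. Otherwise this is still an upper bound.

It remains to show that the restriction to values at most one has a tiny effect. If each timed step used each seat independently with probability $1-z_r$, and there were no sized steps, the $b_j^0$ would be independent standard exponentials. The actual steps use polylogarithmically many further seats. With probability $1-O(n^{-c})$ these lie in distinct universities, each of which gains one exponential term. We have $y_u^0=e^{-t_0}B_u^0/q$ and $P(G_{q+1}>g)\le(1+g/q)/m$. By (1), the $\mathcal F$-measurable event $\max_u y_u^0>1$ has tiny probability.

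Similarly, if a student made just the timed moves, independently with probabilities $1-z_r$, then $Y^Dx_a^D$ would be stochastically at most a standard exponential. Outside a negligible event, the number of students with each pattern of timed moves is within $O(n^{0.7})$ of its mean under this description. Given the sets, permutations, and gaps, the probability that some $x_a^D$ exceeds one is thus at most
$$ne^{-Y^D}+O(n^{0.7})\,P(G_{D+1}>Y^D).$$
This is tiny because $Y^D\ge e^{\varepsilon/2}\log n$. □

**Lemma 2.4.** *Outside a negligible event, the following hold for all stable matchings.*

(a) *$t_--\varepsilon\le t(\mu)\le t_++\varepsilon$. Up to factors $1+O(n^{-c})$, $R(\mu)=e^{t(\mu)}$ and $R'(\mu)=ne^{-t(\mu)}$.*

(b) *If $I\subset I'$ and $\tau=t(I')-t(I)$, then $k(I',I)=n(1-e^{-\tau})+O(n^{2/3})$. If also $\tau\le1$, then $\|I'\|-\|I\|=n\tau+O(n\tau^2+n^{2/3})$.*

(c) *$k(I,I')\,k(I',I)\le nL^3$.*

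*Moreover, $EN^p\le e^{O(L^2)}$ for each fixed $p$.*

*Proof.* In each case we bound the expected number of exceptions, using Lemmas 2.2 and 2.3.

(a) For $0\le t<t_--\varepsilon$, (1) makes it negligible that all $y_u\le1$. For $t>t_++\varepsilon$, the probability that all $x_a\le1$ is $(1-e^{-Y})^n\le Y\exp(-(n-1)e^{-Y})$, whose integral in $t$ is negligible.

Given the data, $nR-n$ and $mR'-n$ are sums of independent indicators over the unplanted pairs. Their means are $x_a(1-y_u)/(1-V_{au})$ and $y_u(1-x_a)/(1-V_{au})$, respectively. Chernoff's bound and $XY=n(1+O(n^{-c}))$ give the ranks.

(b) The first claim is binomial concentration. By Lemma 2.1(a), $\|I'\|-\|I\|-k(I',I)$ lies between zero and the number of links. Given the data, the links are independent, with mean number at most $2(X'-X)(Y-Y')=O(n\tau^2+n^{2/3})$. Apply Chernoff's bound again.

(c) The two steps of the chain $I\cap I'<I<I\cup I'$ move disjoint sets of students. Hence $S_1\cap S_2=\emptyset$, which has reference probability at most $e^{-k_1k_2/n}$.

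For the last claim, note that an increment in the last step is at most one with probability at most $me^{-t_D}$. So the expected number of chains of any fixed length is $e^{O(L^2)}$. A tuple $(I_1,\dots,I_p)$ is determined by the order-preserving map $\rho\mapsto\sum_i2^{i-1}\mathbf 1[\rho\notin I_i]$, whose sublevel sets form a weakly increasing sequence of $2^p$ ideals. □

By Cauchy–Schwarz, we may now ignore negligible events whenever we take expected sums over tuples of stable matchings.

## 3. Distribution of the stable matchings.

**3.1. The counting measure.** Let $\nu$ be the measure that puts mass $e/n$ at the time of each stable matching. Put $\lambda=L^{-3}$. A stable matching $J$ is a *lower cut* if $J\le\mu$ for every stable $\mu$ with $t(\mu)\ge t(J)+\lambda$. An *upper cut* is defined dually.

**Theorem 3.1.** *In the model of §2, the following hold.*

(a) *Let $\theta=\theta_m$ be a step function with at most one jump, such that $|\theta|\le1$ and $L^{-1}\int_T\theta^2\to v$. Then*
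$$\frac1s\Big(\int\theta\,d\nu-\int_T\theta\,dt\Big)\ \Rightarrow\ \mathcal N(0,v).$$

(b) *With high probability, every subinterval of $T$ of length $\lambda$ contains the time of a lower cut and the time of an upper cut.*

**3.2. Example.** A chain of eight rotations gives nine stable matchings, with the median in position 5. Now add three mutually incomparable rotations, each available from position 7 onward. Positions 7, 8, and 9 then carry eight stable matchings each. The median moves to position 8, however few students the new rotations involve.

In a random market, each short rotation is optional during a random interval of time. The limiting picture is as follows. Independently for each label $\ell\ge2$, intervals start at the points of a Poisson process of rate $\kappa$, and have exponential lengths of rate $\kappa\ell$. The mean number with label $\ell$ that cover two points at distance $\tau$ is $e^{-\kappa\ell\tau}/\ell$.

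Let $M_k(t)$ count the intervals with label at most $k$ that cover $t$, and put
$$h_k=\exp\sum_{\ell=2}^k\frac1\ell\asymp k,\qquad W_k(t)=\frac{2^{M_k(t)}}{h_k}.$$
Then $EW_k(t)=1$, and we shall compare $\nu$ with $W_k(t)\,dt$.

As an informal check, $EW_k(0)W_k(\tau)$ is about $1/(e\kappa|\tau|)$ for small $\tau$ and large $k$. For $q=1$, integrating down to $|\tau|=n^{-1/2}$ predicts $EN^2/(EN)^2\to1+1/(2e)$. This is the value proved in [16].

**3.3. Proof of Theorem 3.1.** We use the polylogarithmic parameters
$$K=\lceil L^{50}\rceil,\qquad K'=K^{a},\qquad K_0=(K')^{a'},\qquad \delta=K_0^{-2},\qquad H=K_0^3 .$$
Here $a$ and then $a'$ are large fixed integers.

A rotation is *short* if its length is at most $H$. An ideal is *clean* if it has no short maximal rotation. Its *profile* is $(M_k)_{k\le H}$, where $M_k$ now counts its exposed rotations of length at most $k$. A function of the profile, such as $W_k$, can thus be evaluated at a clean ideal or at a point of the interval process.

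If $t(I')\ge t(I)+\delta$, then Lemma 2.4 gives $k(I',I)\ge\delta n/2$, and hence $k(I,I')\le H$. A maximal element of $I\setminus I'$ would then be short and maximal in $I$. Therefore
$$I\text{ clean and }t(I')\ge t(I)+\delta\quad\Longrightarrow\quad I\subseteq I'.\tag{4}$$

If $I$ is clean and $Q$ is a set of short rotations exposed at $I$, call $I$ the *base* of $I\cup Q$. The base is unique, since $Q$ must consist of all the short maximal rotations of $I\cup Q$. Each clean ideal is the base of $2^{M_H}$ stable matchings.

**Lemma 3.1.** *Fix $p$. Let $\Psi$ be a polylogarithmically bounded function of $p$ times and $p$ profiles. Suppose that it vanishes unless the times lie in $T$ and are at least $\delta$ apart. Then, up to a tiny error,*
$$\Big(\frac{eh_H}{n}\Big)^pE\sum_{I_1,\dots,I_p\ \mathrm{clean}}\Psi=\int_{T^p}E\,\Psi\big(t_1,\dots,t_p;M(t_1),\dots,M(t_p)\big)\,dt .$$

*Proof.* By (4), it suffices to count chains. Fix $t_1<\dots<t_p$. Consider all chains $I_1\subset\dots\subset I_p$ with these times, clean or not, and divide their intensity by $(n/e)^p$. Let $I_0$ be empty and let $I_{p+1}$ be the whole poset.

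Suppose that a short rotation in $I_{i+1}\setminus I_i$ is adjacent to some member of the chain. The indices of such members form an interval $[b,b']$ with $b-1\le i\le b'$. If its length is $\ell$, call $(\ell,i,[b,b'])$ its *type*.

We claim that, up to tiny total variation, the type counts are independent Poisson variables. The mean for $(\ell,i,[b,b'])$ is the mean number of intervals with label $\ell$ that cover exactly $t_b,\dots,t_{b'}$ among the $p$ times.

We compute factorial moments. Mark $j\le(\log L)^2$ distinct rotations. For each, prescribe $\ell$ and $i$, and require adjacency to *at least* $I_b,\dots,I_{b'}$. Refine the chain by making each marked rotation a step of its own. Place it just after $I_i$ if $b\le i$, and just before $I_{i+1}$ otherwise, breaking ties by the order of the marks.

Each mark is a sized step whose permutation is a cycle, so it contributes mass $n/((n-\ell)\ell)$. Apart from a negligible contribution, the remaining $p-1$ steps are timed. Lemma 2.3(c) then replaces $w$ by $e^{-p}$, which our normalization cancels. By Lemma 2.1(a), a marked step fails to be a single rotation with probability $O(n^{-c})$.

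Consider a mark at time $t$, and take the shortest stretch of the refined chain that contains its step and $I_b,\dots,I_{b'}$. The required adjacency says that the mark is incomparable with all other rotations in this stretch. By Lemma 2.1(b), this amounts to three conditions.

1. No other step of the stretch uses one of its universities.
2. No link joins its students to the earlier part of the stretch.
3. No link joins the later part of the stretch to its universities.

Its $\ell$ seats are uniform, so condition 1 has probability $e^{-q\ell(t_{b'}-t_b)}+O(n^{-c})$. If $t_{b'}-t_b$ exceeds a small constant times $\log n$, this is already $O(n^{-c})$.

Otherwise, use $X^rY^r=n(1+O(n^{-c}))$. Up to $O(n^{-c})$, the rectangles excluded by conditions 2 and 3 have total areas
$$\Gamma\,(e^{t-t_b}-1)\qquad\text{and}\qquad\Gamma'\,(e^{t_{b'}-t}-1).$$
Here $\Gamma$ and $\Gamma'$ are the sums of the variables $A$ and $\zeta$ of the marked step, so they are independent copies of $G_\ell$.

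The rectangles lie outside the staircases, and those of any one pair $(a,u)$ have area at most $n^{-1/2}$. Rectangles of different marks overlap only in products of a marked increment and a marked gap, which have total area $O(n^{-c})$. Given the data, all the rectangles are therefore empty with probability $\exp(-\text{sum of the areas})+O(n^{-c})$.

Since $E\exp(-G_\ell(e^\tau-1))=e^{-\ell\tau}$, conditions 2 and 3 contribute $e^{-\ell(t_{b'}-t_b)}$. Different marks use independent seats and exponentials. The factorial moment is thus
$$\prod_{\text{marks}}\frac{e^{-\kappa\ell(t_{b'}-t_b)}}{\ell}\;+\;\text{(tiny)}\prod_{\text{marks}}\frac1\ell,\tag{5}$$
uniformly in the marks. The main term is the claimed Poisson moment.

Passing to exact types takes at most four signed terms per mark. Summed over all types, the error at order $j$ is a tiny quantity times $(C\log H)^j$.

Now let $f$ be a function of the type counts with $|f|\le1$. By Möbius inversion, $f$ is a sum over subsets of the typed rotations, with coefficients bounded by $2^j$ on subsets of size $j$. Keeping only sizes below $j_0$ causes an error of at most $3^{j_0}$ times the number of subsets of size $j_0$. For $j_0=\lfloor(\log L)^2\rfloor$, this has tiny expectation by (5). The errors in the retained terms sum to a tiny quantity times $H^{O(1)}$. This proves the claim.

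All the $I_r$ are clean exactly when no type with $i<b'$ occurs. For given $[b,b']$ there are $b'-b+1$ such values of $i$. These types therefore have total mean $p\log h_H$, and they are all absent with probability $h_H^{-p}$. The types with $i=b'$ give the profiles, with the law of the interval process. □

Lemma 3.1 says nothing about matchings that are very close in time. To control them, let $\mathcal E$ be the set of profiles with $M_{K_0}\le2.2\log K_0$ and $M_H\le2.2\log H$.

**Lemma 3.2.** *The expected number of ordered pairs of stable matchings whose bases have profiles in $\mathcal E$ and times within $\delta$ of each other is $O(n^2L^2K_0^{-c})$, with $c$ absolute.*

*Proof.* Call $(I,I')$ *close* if $k_1=k(I,I')$ and $k_2=k(I',I)$ are at most $3\delta n$. Lemma 2.4(b) and (c), applied to the bases and their intersection, show that the pairs in question are close.

Count close pairs through the chain $I\cap I'\le I\le I\cup I'$, omitting empty steps. Since $q\delta\le1$, Lemma 2.3(b) gives $w\le C$. The expected number with given sizes is thus $O(nLe^{-k_1k_2/n})$. There are $O(n^2L^2)$ close pairs in expectation, of which $O(n^2LK_0\delta)$ have $k_1<K_0$.

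Let $k_1\ge K_0$. By the Feller coupling, the number of cycles of $\pi_1$ of length at most $K_0$ dominates a sum of independent Bernoulli variables with means $1/2,\dots,1/K_0$. It is at least $0.9\log K_0$ except with probability $K_0^{-c}$.

These cycles contain $K_0$ seats in expectation. The chance that one of those seats shares a university with another seat of $S_1$ is $O(qK_0\delta)$. Apart from that event, the chance that a link of this step meets one of the cycles is $O(K_0\delta)$, as we see by summing areas. The conditional probability that $S_2$ misses $S_1$ does not depend on these data.

By Lemma 2.1, all but $O(n^2L^2K_0^{-c})$ close pairs, in expectation, therefore have the following property. At least $0.9\log K_0$ rotations of length at most $K_0$ are both minimal and maximal in $I\setminus I'$.

Take a pair with this property for which the base of $I$ has its profile in $\mathcal E$. These rotations are maximal in $I$, so they are exposed at its base. Choose $j=\lfloor0.1\log K_0\rfloor$ of them. For each, either delete it from $I$ or add it to $I'$. This produces at least $(1.6\log K_0)^j/j!$ close pairs, and does not change the base of $I$.

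The original pair is determined by the new pair and the chosen set. At least $0.8\log K_0$ of the rotations remain in the new difference. So the chosen set lies among at most $1.4\log K_0$ other rotations exposed at the base, and each new pair arises at most $(1.4\log K_0)^j/j!$ times.

The pairs under consideration thus form at most a fraction $(7/8)^j$ of all close pairs. □

For a function $f$ of the profile, define
$$Z_f(\theta)=\frac{eh_H}{n}\sum_{I\text{ clean},\ t(I)\in T}\theta(t(I))\,f(I),\qquad \omega_k=\mathbf 1_{\mathcal E}\,\frac{W_H}{W_k}.$$
Divide $T$ into *cells* of equal length $d\in[(K')^{-1/10},2(K')^{-1/10}]$.

**Lemma 3.3.** *Let $|\theta|\le1$. Let $f$ depend only on $(M_k)_{k\le K}$, with $0\le f\le\min(W_K,\,2L^{3/2}h_K)$.*

(a) *$E\,(Z_{f\omega_K}(\theta)-Z_{f\omega_{K'}}(\theta))^2=O(L^{-4})$.*

(b) *There is an event $\Omega$, of probability $1-O(d)$, on which every cell contains the time of a clean ideal. For each fixed $p$,*
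$$E\big[Z_{f\omega_{K'}}(\theta)^p\,\mathbf 1_\Omega\big]=E\Big(\int_T\theta(t)f(t)\,dt\Big)^p+O\big(d\,(LK^2)^p\big).$$

*Proof.* We have $f\le K^2$ and
$$Ef^2\le(2L^{3/2}h_K)^{1/2}\,EW_K^{3/2}\le2L^{3/4}K^{0.83},$$
because $EW_K^{3/2}=h_K^{2\sqrt2-5/2}$.

Weighting by $W_H/W_k$ at most doubles the Poisson means, so $E\omega_k\ge1-O(K_0^{-c})$. Given the intervals with labels up to any $k'\le k$, the conditional mean of $\omega_k$ is at most one. It is therefore within $O(K_0^{-c})$ of one in mean.

We estimate $EZ_\psi(\theta)^2$ in two cases:

- $\psi=f(\omega_K-\omega_{K'})$, with $k=K$;
- $\psi=\omega_{K'}$, with $k=K'$ and $f$ replaced by $1$.

Let $\tau$ be the distance between the two times. Since $|\psi|\le2K^2K'W_H\mathbf 1_{\mathcal E}$, Lemma 3.2 bounds the contribution of $\tau\le\delta$ by $O(K^4K'^2L^2K_0^{-c})$. This is at most $1/K'$ when $a'$ is large. For $\tau>\delta$, Lemma 3.1 lets us compute in the interval process.

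For $\delta<\tau\le(\log L)^2/k$, drop the indicator of $\mathcal E$ and use independence between labels:
$$E|\psi(0)\psi(\tau)|\le4Ef^2\,\exp\sum_{\ell>k}\frac{e^{-\ell\tau}}{\ell}\le C\,Ef^2\Big(1+\frac1{k\tau}\Big).$$
This range contributes $O(L(\log L)^2Ef^2/k)$.

For larger $\tau$, the chance that an interval with label above $k$ covers both points is tiny. We may then replace $\psi$ at each point by its conditional mean given the labels up to $k$. Hence $E\psi(0)\psi(\tau)$ is $O(K^4K_0^{-c})$ in the first case and $1+O(K_0^{-c})$ in the second.

The first case proves (a). For a cell $J$, write $Z(J)=Z_{\omega_{K'}}(\mathbf 1_J)$. The second case, together with Lemma 3.1 for $p=1$, gives $E(Z(J)-d)^2\le L^2/K'$. Let $\Omega$ be the event that $|Z(J)-d|\le d^2$ for all cells. By Chebyshev's inequality, $P(\Omega^c)\le L^3/(K'd^5)=O(d)$.

Expand the $p$th moment over tuples of cells. On $\Omega$, tuples with two equal or neighboring cells contribute $O(d(LK^2)^p)$. The same holds for the integral.

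For any other tuple, Lemma 3.1 applies. Since $d\gg(\log L)^2/K'$, each factor $\omega_{K'}$ may again be replaced by its conditional mean, and then by one. This gives the desired term, but without the restriction to $\Omega$.

In particular, $E\prod_iZ(J_i)=d^p(1+O(d))$. On $\Omega$ this product is at least $d^p(1-d)^p$, so its expectation on $\Omega^c$ is $O(d^{p+1})$. Restricting to $\Omega$ therefore costs $O(K^{2p}d^{p+1})$ per tuple. Summing over tuples proves (b). □

It remains to analyze the interval process. Put $\Lambda=\kappa L$ and
$$F_x=W_K\,\mathbf 1[\,W_k\le xh_k\text{ for all }k\le K\,],\qquad x_0=\frac{\sqrt\Lambda}{(\log\Lambda)^3},\qquad x_1=\sqrt\Lambda .$$

**Lemma 3.4.** *We have $1-1/x\le EF_x\le1$. For $\theta$ as in Theorem 3.1, let $U_i=s^{-1}\int_T\theta\,(F_{x_i}-EF_{x_i})\,dt$. Then all moments of $U_0$ converge to those of $\mathcal N(0,v)$, and $E(U_1-U_0)^2\to0$.*

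*Proof.* Under the law weighted by $W_K(0)$, the sequence $W_k(0)/h_k$ is a martingale with mean one. The maximal inequality gives the first claim.

For the rest, multiply time by $\kappa$. The window now has length asymptotic to $\Lambda$, and the covering means are $e^{-\ell\tau}/\ell$. Note that $\log K\asymp\log\Lambda$.

Let $F,F'\in\{F_{x_0},F_{x_1}\}$ and $0<\tau\le1$. Put
$$\gamma(\tau)=EW_K(0)W_K(\tau)=\exp\sum_{\ell=2}^K\frac{e^{-\ell\tau}}\ell .$$
Then $\gamma(\tau)\le C\min(K,1/\tau)$. Also $\gamma(\tau)\sim1/(e\tau)$ when $\tau\to0$ and $K\tau\to\infty$.

Under the law weighted by $W_K(0)W_K(\tau)/\gamma(\tau)$, the label counts at either point are independent Poisson variables with means $(2+2e^{-\ell\tau})/\ell$. So $\log(W_k/h_k)$ has mean
$$(4\log2-2)\log k-(2\log2)\log^+(k\tau)+O(1).$$
The maximum over $k\le K$ is $(4\log2-2)\log\min(K,1/\tau)+O(1)$. By Kolmogorov's inequality, the deviations from the mean are $O(\sqrt{\log K})$ in probability, uniformly in $k$.

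Consider the ratio of $(4\log2-2)\log(1/\tau)$ to $\frac12\log\Lambda$. The weighted probability that both points survive truncation tends to one when this ratio is at most a constant below one. It tends to zero when the ratio is at least a constant above one. Hence
$$\int_{-1}^1EF(0)F'(\tau)\,d\tau\sim\frac{\log\Lambda}{e(4\log2-2)}.$$

For $\tau>1$, condition on the intervals that cover both points. Their number $j$ is Poisson with mean $O(e^{-2\tau})$. The two values are conditionally independent, with means at most $2^j$, so their covariance is $O(e^{-2\tau})$.

Thus $\int|\tau\operatorname{Cov}(F(0),F'(\tau))|\,d\tau=O(1)$, which bounds the effect of the jump of $\theta$ and of the ends of the window. Undoing the change of time gives $EU_iU_j\to v$ for $i,j\in\{0,1\}$. This proves the last claim.

Now fix $p\ge3$ and $0\le t_1<\dots<t_p\le1$. For $i\ge2$, put $k_i=\min(K,\lceil1/(t_i-t_{i-1})\rceil)$. Bound $F_{x_0}(t_i)$ by $W_K(t_i)$ for $i=1,2$, and by $x_0k_iW_K(t_i)/W_{k_i}(t_i)$ for $i\ge3$.

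The expected product of these $W$ factors is
$$\exp\sum_{\ell=2}^K\sum_B\frac{e^{-\ell\operatorname{diam}B}}{\ell},$$
where $B$ runs over sets of at least two points whose factors all involve label $\ell$. The set $\{t_1,t_2\}$ contributes at most $\log k_2+O(1)$ to the exponent. Any other set has a last point $t_i$ with $i\ge3$. It requires $\ell>k_i$, and so contributes $O(1)$.

Therefore $E\prod_iF_{x_0}(t_i)\le Cx_0^{p-2}k_2\cdots k_p$. Integrating gives
$$E\Big(\int_0^1F_{x_0}\Big)^p\le Cx_0^{p-2}(\log\Lambda)^{p-1}.$$

Delete all intervals longer than $C_p\log\Lambda$. Since $F_{x_0}\le K^2$, this changes the moments up to order $p$ by $o(1)$ when $C_p$ is large. The integrals over unit blocks are now independent beyond distance $O(\log\Lambda)$.

Only $O(\Lambda(\log\Lambda)^{p-1})$ joint cumulants of $p$ blocks are then nonzero, and Hölder's inequality bounds each by a constant times the right side of the last display. The $p$th cumulant of $U_0$ is consequently
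$$O\Big(\frac{\Lambda\,x_0^{p-2}(\log\Lambda)^{2p-2}}{(\Lambda\log\Lambda)^{p/2}}\Big)+o(1)=O\big((\log\Lambda)^{4-3p/2}\big)+o(1)\to0 .\qquad\square$$

*Proof of Theorem 3.1.* (a) Let $f=F_{x_1}$. The quantity $Z_{f\omega_K}(1)$ is $e/n$ times the number of stable matchings whose base has time in $T$ and satisfies $f\omega_K>0$. By Lemmas 3.1 and 3.4, its expectation is $|T|-O(L/x_1)$.

By Lemmas 2.2–2.4, $E\nu(\mathbb R)=|T|+O(\varepsilon)$. So the matchings that are not counted have expected mass $O(\varepsilon+L/x_1)=o(s)$.

A counted matching is within time $O(n^{-1/3})$ of its base, by Lemma 2.4(b). Bases this close to the jump of $\theta$ carry tiny expected mass. Using Lemma 3.3(a), we obtain
$$\int\theta\,d\nu=Z_{f\omega_{K'}}(\theta)+o_P(s).$$

Fix an even integer $P$, and choose $a$ so large that $d(LK^2)^P\le L^{-3P}$. Split $f$ into $F_{x_0}$ and $F_{x_1}-F_{x_0}$. Center the two corresponding terms by $EF_{x_0}\int_T\theta$ and $E(F_{x_1}-F_{x_0})\int_T\theta$, divide them by $s$, and restrict them to $\Omega$.

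By Lemmas 3.3(b) and 3.4, the second term tends to zero in mean square. The first $P$ moments of the first term tend to those of $\mathcal N(0,v)$. The two centering constants add up to $\int_T\theta+o(s)$.

The statistic in the theorem is therefore tight, and each of its subsequential limits has the normal moments of all orders below $P$. The statistic does not depend on $P$, so every such limit is $\mathcal N(0,v)$.

(b) We have $2d\le\lambda$ and $\delta\le\lambda$. Lemma 3.3(b) and (4) give the lower cuts.

For upper cuts, use ideals with no short exposed rotation, and let the profile count maximal rotations. The dual of (4) follows from the same bound $k(I,I')\le H$. The dual of Lemma 3.1 follows from the same Poisson law, by excluding the types with $i\ge b$. The dual of Lemma 3.2 uses $I'\setminus I$ in place of $I\setminus I'$. Lemma 3.3 depends only on these facts. □

**3.4. Consequences.** Taking $\theta=1$ gives the size of the lattice.

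**Corollary 3.1.** *In the model of §2,*
$$\frac1s\Big(\frac{eN}{n}-\log\frac{n}{g\log n}\Big)\Rightarrow\mathcal N(0,1).$$
*In particular, $N/(n\log m)\to1/e$ in probability.*

The cuts show that sorting a list student by student has almost the same effect as sorting it by time.

**Corollary 3.2.** *With high probability, the following holds for every list of stable matchings and every $i$. Suppose that the $i$th smallest time $t^*$ in the list satisfies $[t^*-2\lambda,t^*+2\lambda]\subseteq T$. Then giving each student her $i$th best entry yields a matching with time within $2\lambda$ of $t^*$.*

*Proof.* Take a lower cut $J$ with time in $[t^*-2\lambda,t^*-\lambda]$. It lies below all but at most $i-1$ entries, so every student weakly prefers $J$ to her $i$th best entry. An upper cut with time in $[t^*+\lambda,t^*+2\lambda]$ lies above at least $i$ entries, and gives the other bound. □

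## 4. Applications.

**4.1. Fairness of the median.** Let $R_{\min}$ and $R'_{\min}$ be the minima of $R$ and $R'$ over stable matchings. The *imbalance* of $\mu$ is the ratio of the two sides' concessions,
$$\beta(\mu)=\frac{R(\mu)/R_{\min}}{R'(\mu)/R'_{\min}} .$$
A rule is *asymptotically balanced* if its imbalance tends to one in probability. By Lemma 2.4(a) and Theorem 3.1(b), with high probability every stable matching satisfies
$$\log\beta(\mu)=2t(\mu)-t_--t_++O(\varepsilon).\tag{6}$$
For $q=1$ we have $t_-+t_+=\log n$, so $\beta=(1+o(1))R/R'$. Balance then has its usual meaning of asymptotically equal average ranks.

**Theorem 4.1.** *In the model of §2, for each fixed $\alpha\in(0,1)$,*
$$\frac{\log\beta(\mu_\alpha)-(2\alpha-1)(t_+-t_-)}{s}\ \Rightarrow\ \mathcal N\big(0,\,4\alpha(1-\alpha)\big).$$
*In particular, $s^{-1}\log\beta(\mu_{1/2})\Rightarrow\mathcal N(0,1)$.*

*Proof.* Fix $z$, and put $t^*=(1-\alpha)t_-+\alpha t_++zs$ and $\theta=\mathbf 1_{(-\infty,t^*]}-\alpha$. The $\lceil\alpha N\rceil$th smallest time is at most $t^*$ exactly when $\int\theta\,d\nu\ge0$.

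We have $\int_T\theta=zs+O(\varepsilon)$ and $L^{-1}\int_T\theta^2\to\alpha(1-\alpha)$. By Theorem 3.1(a), the probability of this event tends to $P(\mathcal N(0,\alpha(1-\alpha))\le z)$. Corollary 3.2 transfers the limit law to $t(\mu_\alpha)$, and (6) completes the proof. □

The formula for $s$ now gives the threshold.

**Corollary 4.1.** *In the model of §2, suppose that $q/(\log m\log\log m)\to c_0\in[0,\infty]$.*

(a) *If $c_0=0$, then $|\log\beta(\mu_{1/2})|\to\infty$ in probability, and each side is favored with probability tending to $1/2$. For bounded $q$ and every fixed $A$, $\max(\beta,1/\beta)>(\log m)^A$ with high probability.*

(b) *If $0<c_0<\infty$, then $\log\beta(\mu_{1/2})$ converges to a centered normal law with variance $1/(e(2\log2-1)c_0)$.*

(c) *If $c_0=\infty$, then the median is asymptotically balanced.*

The failure in (a) and (b) does not depend on where one puts the neutral point. In those cases, no deterministic sequence is asymptotic in probability to $R(\mu_{1/2})$.

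**4.2. A median over stable pairs.** A pair is *stable* if it occurs in some stable matching. For each stable pair, list the least and the greatest stable matching that contain it. The *pair median* $\hat\mu$ gives each student her median entry in this list. Either middle index may be used, provided that it is the same for all students.

**Theorem 4.2.** *On every admissions instance with strict preferences, $\hat\mu$ is stable and can be computed in polynomial time. In the model of §2, with high probability,*
$$\beta(\hat\mu)=1+O\Big(\frac{(\log\log m)^2}{\log m}\Big).$$

*Proof.* For a rotation $\rho$, let $I_\rho$ be the least ideal containing it, and let $I^\rho$ be the greatest ideal omitting it. A rotation of length $\ell$ creates $\ell$ stable pairs and removes $\ell$ stable pairs. So the list contains $\ell$ copies each of $I_\rho$ and $I^\rho$. It also contains each of the two extreme matchings once for each of its pairs, and nothing else.

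The list has polynomial size and can be read from the rotation poset. Its median is stable by §2.1.

Turn to the random market. Theorem 3.1(b) gives a chain of lower cuts across $T$, with time gaps between $\lambda$ and $3\lambda$. Sum Lemma 2.4(b) along this chain. Every stable $I$ contains a member of the chain, or the empty ideal, whose time is within $O(\varepsilon)$ of its own. Hence
$$\|I\|=n(t(I)-t_-)+O(n\varepsilon)\qquad\text{for every }I.\tag{7}$$

Let $[t^*-3\lambda,t^*+3\lambda]\subseteq T$. Choose a lower cut $J$ with time in $[t^*-2\lambda,t^*-\lambda]$ and an upper cut $J'$ with time in $[t^*+\lambda,t^*+2\lambda]$.

If $\rho\in J$, then $I_\rho\subseteq J$ and $J\not\subseteq I^\rho$. Both $I_\rho$ and $I^\rho$ then have time at most $t^*$. If $\rho\notin J'$, then $J'\subseteq I^\rho$ and $I_\rho\not\subseteq J'$. Both then have time greater than $t^*$.

By (7), the number of entries with time at most $t^*$ is therefore
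$$n+2n(t^*-t_-)+O(n\varepsilon).$$
The whole list has $2n+2n(t_+-t_-)+O(n\varepsilon)$ entries. Its median time is thus $(t_-+t_+)/2+O(\varepsilon)$. Apply Corollary 3.2 and (6). □

For $q=1$, the pair median gives both sides average rank $(1+o(1))\sqrt n$. Since $RR'\sim n$ throughout the lattice, it asymptotically minimizes both $R+R'$ and $\max(R,R')$. By Corollary 4.1, the ordinary median misses both minima by more than any power of $\log n$, with high probability.

## 5. Concluding remarks.

Taking medians preserves stability for any list of stable matchings, so the choice of the list is a design decision. In the markets studied here, listing every stable matching once gives an unbalanced outcome unless quotas are large. Indexing the list by stable pairs gives a balanced outcome and an efficient algorithm.

Our results assume that seats and students are equally numerous. This matters, because even a small excess on one side sharply narrows the range of stable outcomes (Ashlagi et al. [1]). We have not treated unequal quotas, quotas above $(\log m)^2$, or correlated preferences. It would also be useful to have an axiomatic account of the pair median, and a comparison with the center of the lattice [7].
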